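\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\Ot}{\widetilde{\mathrm{O}}}

\title{Subquadratic and near-linear Ising formulations\\ of many NP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lucas gave Ising formulations of Karp's 21 problems and several relatives, with a number of spins at most cubic in the size $N$ of the problem (for a graph problem, the number of vertices). We lower this to $N^{5/3}$ for the entire list, up to factors polynomial in $\log N$ and in the bit length of the input numbers. Undirected feedback vertex set, and Steiner tree with a bounded number of distinct edge costs, need only $\Oh(N\log N\log\log N)$ spins on any graph. Under the exponential time hypothesis this is optimal up to the logarithms. Graph isomorphism needs only $\Oh(N^{3/2}\log^2N)$ spins. The Hamiltonians are built in polynomial time and may couple any two spins. All are deterministic and exact, except that the one for graph isomorphism is randomized and is exact with probability at least $1-2N^{-\sqrt N}$.
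\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Ising Formulations}
Adiabatic quantum optimization \cite{farhi}, in its most common form, searches for the ground state of an Ising model: a quadratic function $H$ of spins $s_i=\pm1$. A problem has to be written in this form before the method can be applied, and every spin of $H$ occupies at least one qubit. It is therefore natural to ask how few spins suffice. We work throughout with the bits $x_i=(1+s_i)/2$, which we also call spins.

By an \emph{Ising formulation} of a minimization problem we mean a polynomial time algorithm that turns an instance into a quadratic polynomial $H$ with integer coefficients, together with a polynomial time rule for decoding spin configurations. If the instance is feasible, every ground state must decode to an optimal solution, and its energy must be the optimal cost. If it is infeasible, the ground state energy must exceed a known upper bound on the costs of solutions. In a decision problem every solution has cost zero, and in a maximization problem we change the sign.

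The \emph{size} $N$ of a graph problem is its number of vertices. For other problems it is the number of objects listed: variables and constraints, sets and elements, items, or jobs. Graphs have no loops or repeated edges, input numbers are integers, and edge costs are positive. Logarithms have base 2. We write
\begin{equation}
n=\lceil\log N\rceil,\qquad \ell=n+(\text{largest bit length of a number in the input}),
\end{equation}
and $\Ot(\cdot)$ hides a fixed power of $\ell$. When the input numbers are polynomial in $N$, this is a power of $\log N$.

\subsection{How Many Spins Are Known to Suffice?}
Lucas \cite{lucas} covered Karp's 21 NP-complete problems \cite{karp}, along with several others, using $\Oh(N^3)$ spins. Some of those Hamiltonians were later corrected by Lodewijks \cite{lodewijks}. Four problems reach the cubic bound: degree-constrained spanning tree, Steiner tree, undirected feedback vertex set and feedback edge set. In each of them, every edge carries a spin for every possible depth.

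Later work has reached roughly one spin per edge, or per pair of vertices. Fowler \cite{fowler} and Carvalho \cite{carvalho} formulate spanning tree problems with $\Oh(N^2)$ spins. Connectivity can be enforced by a flow stored in $\Oh(|E|\log N)$ spins, as is done for vehicle routing in \cite{gmmz}. Friedl, Geg\H{o}, Kab\'odi and Nemkin \cite{friedl} use switching networks to encode a permutation with $\Oh(N\log^2N)$ spins and a Hamiltonian cycle with $\Oh(|E|\log^2N)$. The isomorphism Hamiltonian of \cite{zick} saves spins when the degrees vary, but still has $N^2$ of them on regular graphs. Encodings of tours and colorings in $\Oh(N\log N)$ bits \cite{glos,tabi} have interactions of higher order, so they are not Ising models.

We know of no published formulation with $\Oh(N^{2-\epsilon})$ spins on all graphs, for a fixed $\epsilon>0$, for any of the problems in parts (a)--(d) below.

\subsection{The Goal of This Paper}
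We show that the whole list can be formulated with far fewer spins than a dense graph has edges.

\begin{theorem}
The following problems have Ising formulations with the stated numbers of spins, and with integer coefficients of magnitude $2^{\Oh(\ell)}$.
\begin{center}\normalfont
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{7.3cm} c l}
\hline
 & problem & order in \cite{lucas} & spins\\
\hline
(a) & undirected feedback vertex set & $N^3$ & $\Oh(N\log N\log\log N)$\\
    & Steiner tree with $q$ distinct edge costs & $N^3$ & $\Oh(qN\log N\log\log N)$\\
(b) & isomorphism of undirected graphs & $N^2$ & $\Oh(N^{3/2}\log^2N)$\\
(c) & Steiner tree; minimal spanning tree with a degree constraint & $N^3$ & $\Ot(N+\sqrt{N|E|})$\\
    & Hamiltonian cycles and paths; traveling salesman; minimal maximal matching & $N^2$ & $\Ot(N+\sqrt{N|E|})$\\
(d) & feedback edge set & $N^3$ & $\Ot(N^{5/3})$\\
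    & directed feedback vertex set; graph coloring; clique cover & $N^2$ & $\Ot(N^{5/3})$\\
(e) & the other problems of \cite{lucas} and \cite{karp} & & $\Ot(N)$\\
\hline
\end{tabular}
\end{center}
All constructions except \emph{(b)} are deterministic. In \emph{(b)} the construction is randomized. Every isomorphism always has a state of zero energy, and with probability at least $1-2N^{-\sqrt N}$ every state of zero energy encodes an isomorphism.
\end{theorem}

In particular, each of Karp's 21 problems has a deterministic formulation with $\Ot(N^{5/3})$ spins. Under the exponential time hypothesis, neither problem in (a) has a formulation with $\mathrm{o}(N)$ spins, even when $q=1$ (Section \ref{sec:lower}). We do not prove that the exponents $3/2$ and $5/3$ are optimal. Part (e) is routine and mostly contained in \cite{lucas}.

The savings have a common source. Imposing a linear equation costs no spins, however many terms it has. The product of the adjacency matrix with a vector of $\Oh(\log N)$-bit numbers therefore costs only the $\Oh(N\log N)$ spins needed to hold the answer. We keep the graph in the couplings, and look for certificates that can be checked with few such products. For connectivity two products suffice, because an electrical potential on the vertices can replace a flow on the edges. For isomorphism, $\Oh(\sqrt N)$ products suffice to test all $N!$ permutations. A method for reading many entries of a fixed table then completes the list. We credit the standard ingredients where they are used.

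\subsection{What Do These Formulations Cost on a Device?}
We count logical spins, including all ancillas. The couplings are polynomial in $N$ whenever the input numbers are, but they are not bounded by a constant, and the interaction graphs have large degree. Embedding such a model in sparse hardware costs further qubits \cite{choi}. Our bounds are also asymptotic, and older formulations will be smaller on small instances.

\section{Imposing Constraints with Few Spins}
A \emph{penalty} for a constraint is a quadratic polynomial $P$ with integer coefficients, in the constrained bits and some ancilla bits. It must be nonnegative everywhere, and the ancillas must be able to make it zero exactly when the constraint holds. To impose several constraints we add their penalties, using separate ancillas for each.

Given a total penalty $P$ and an objective $H_B$ of degree at most two, we take
\begin{equation}\label{eq:assemble}
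H=AP+H_B,
\end{equation}
where $A$ is one more than the sum of the absolute values of the coefficients of $H_B$. A state with $P\ne0$ has $P\ge1$, so it lies above every state with $P=0$. It is thus enough to describe constraints and an objective.

Every Hamiltonian below has polynomially many terms, each with coefficients of magnitude $2^{\Oh(\ell)}$. Since $N\le2^\ell$, this gives the bound on coefficients in the Theorem.

\subsection{Linear Constraints and Circuits}\label{sec:linear}
A \emph{word} is a nonnegative integer $\sum_j2^jy_j$ stored in $\Oh(\ell)$ spins. Let $L$ be an affine function of polynomially many spins, with integer coefficients of magnitude $2^{\Oh(\ell)}$. Then $L^2$ is a penalty for $L=0$, and $(L-\sigma)^2$, with a new word $\sigma$, is a penalty for $L\ge0$. The second penalty also stores the value of $L$ in $\sigma$. To store $L$ modulo a fixed number $p$, we reduce its coefficients modulo $p$ and impose $L=\sigma+p\tau$ and $\sigma\le p-1$. Each of these operations costs $\Oh(\ell)$ spins, regardless of the number of terms in $L$.

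For bits $x,y,z$, Rosenberg's polynomial \cite{rosenberg}
\begin{equation}\label{eq:and}
xy-2xz-2yz+3z
\end{equation}
vanishes when $z=xy$ and is at least 1 otherwise. Negation is affine, so a Boolean circuit with $g$ gates of fan-in two costs $\Oh(g)$ spins. In particular, we can add, multiply, compare or conditionally exchange two words with $\Ot(1)$ spins.

\subsection{Multiplication}
Long multiplication of $\lambda$-bit numbers uses $\lambda^2$ copies of (\ref{eq:and}). The usual residue arithmetic does better.

\begin{lemma}\label{lem:mult}
Let $a,b$ have $\lambda\ge2$ bits and let $c$ have $2\lambda$ bits. The constraint $c=ab$ has a penalty $P_\times(a,b,c)$ with $\Oh(\lambda\log\lambda)$ spins and coefficients of magnitude $2^{\Oh(\lambda)}$.
\end{lemma}
\begin{proof}
Let $p_1,\ldots,p_k$ be the shortest initial segment of the primes whose product $M$ is at least $2^{2\lambda}$. Chebyshev's estimate gives $p_k=\Oh(\lambda)$, and hence $\sum_i\log p_i=\log M=\Oh(\lambda)$. Choose $0\le e_i<M$ congruent to 1 modulo $p_i$ and to 0 modulo the other $p_j$.

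Introduce numbers $a_i,b_i,c_i,t_i$ of $\lceil\log p_i\rceil$ bits, and $a',b',c'$ of $\Oh(\log\lambda)$ bits. Impose
\begin{equation}
\sum_ie_ia_i=a+Ma',\quad \sum_ie_ib_i=b+Mb',\quad \sum_ie_ic_i=c+Mc',\quad a_ib_i=c_i+p_it_i.
\end{equation}
These equations imply $c\equiv ab$ modulo each $p_i$. Both $c$ and $ab$ lie in $[0,M)$, so they are equal. Conversely, if $c=ab$, let $a_i,b_i,c_i$ be the residues of $a,b,c$. The equations then hold with $0\le t_i<p_i$ and $0\le a',b',c'\le\sum_ip_i=\Oh(\lambda^2)$.

Long multiplication computes all the $a_ib_i$ with $\Oh(\sum_i\log^2p_i)=\Oh(\lambda\log\lambda)$ spins. Everything else is linear.
\end{proof}

\subsection{Lists and Pointers}
A \emph{record} is a tuple of words. Waksman \cite{waksman} constructs, for $k$ a power of two, a network of $\Oh(k\log k)$ two-way switches that realizes every permutation of $k$ wires. The next lemma uses it as in \cite{friedl}. The second part is the familiar way of checking memory accesses by sorting \cite{gs}.

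\begin{lemma}\label{lem:lists}
\emph{(i)} For two lists of $k$ records with $\beta$ bits each, the constraint that one is a rearrangement of the other costs $\Oh(\beta k\log k)$ ancilla spins.

\emph{(ii)} Take two lists, called sources and queries, with $k=N^{\Oh(1)}$ records in total and $\Oh(1)$ words per record. The constraint that each query equals some source costs $\Ot(k)$ spins.
\end{lemma}
\begin{proof}
For (i), give each switch a free control spin and a circuit of $\Oh(\beta)$ gates. If $k$ is not a power of two, pad both lists with records that an extra bit marks as dummies.

For (ii), tag each record as a source or a query, and rearrange the combined list. Require the first record to be a source, and each query to agree with its predecessor apart from the tag. By induction along the list, each query then equals a source. Conversely, if each query equals a source, we can place the queries directly after matching sources.
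\end{proof}

We \emph{sort} a list by rearranging it and comparing neighbors. Given words $X_1,\ldots,X_k$ and indices $t_1,\ldots,t_K$, all stored in spins, we can also \emph{fetch} the words $Y_j=X_{t_j}$ with $\Ot(k+K)$ spins: use the sources $(i,X_i)$ and the queries $(t_j,Y_j)$.

\subsection{Reading a Fixed Table}
If a table is known when $H$ is built, it need not be stored in spins at all. For a single entry, a square root saving is known: Anthony, Boros, Crama and Gruber \cite{abcg} quadratize any function of $\log m$ bits with $\Oh(\sqrt m)$ ancillas. Using this $K$ times would cost $K\sqrt m$. We share the work among the entries by means of Vandermonde matrices and the standard tree for adding rational functions \cite{gg}.

\begin{lemma}\label{lem:table}
Fix a table of $m$ records, each of $\Oh(1)$ words, and let $K$ addresses be stored in spins, where $m,K=N^{\Oh(1)}$. The records at these addresses can be computed with $\Ot(K+\sqrt{mK})$ spins.
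\end{lemma}
\begin{proof}
We treat each of the $\Oh(\ell)$ bit positions separately, so assume the entries are bits. Put $J=\lceil\sqrt{m/K}\rceil$ and $I=KJ$. Then $IJ\ge m$ and $K\le I\le K+\sqrt{mK}$. Pad the table with zeros and arrange it as an $I\times J$ array $f_{ij}$. A circuit converts each address into a row and a column. Fix a prime $p$ with $2I<p\le4I$.

Introduce words $1\le\alpha_1<\cdots<\alpha_K\le I$ and bits $w_{kj}$, for $k\le K$ and $j\le J$. We will force
\begin{equation}\label{eq:rows}
w_{kj}=f_{\alpha_kj},
\end{equation}
so that the spins hold copies of $K$ rows. The addresses lie in at most $K$ rows, so the $\alpha_k$ can be chosen to include them all. Lemma \ref{lem:lists}(ii), with the $I$ sources $(\alpha_k,j,w_{kj})$, then supplies the answers with $\Ot(I)$ spins.

Introduce bits $z_1,\ldots,z_I$. Require $\sum_iz_i=K$ and, by fetching, $z_{\alpha_k}=1$ for each $k$. Thus $z$ is the indicator of $\{\alpha_1,\ldots,\alpha_K\}$. Store the $I$ linear functions
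\begin{equation}
y_{js}=\sum_{i=1}^I i^sf_{ij}\,z_i \bmod p\qquad(1\le j\le J,\ 0\le s<K).
\end{equation}
The $\alpha_k$ are distinct modulo $p$, so the matrix $(\alpha_k^s)$ is invertible modulo $p$. Since $w$ and $f$ consist of bits, (\ref{eq:rows}) is equivalent to
\begin{equation}\label{eq:vander}
\sum_k\alpha_k^sw_{kj}\equiv y_{js}\pmod p\qquad\text{for all } j,s.
\end{equation}

It remains to impose (\ref{eq:vander}) with $\Ot(K)$ spins for each $j$. Over $\mathbb F_p$, write
\begin{equation}
\sum_k\frac{w_{kj}}{1-\alpha_kX}=\frac{F_j(X)}{D(X)},\qquad D(X)=\prod_k(1-\alpha_kX).
\end{equation}
The left side of (\ref{eq:vander}) is the coefficient of $X^s$ in this power series. As $D(0)=1$, the constraint says that
\begin{equation}\label{eq:series}
F_j(X)\equiv D(X)\sum_{s<K}y_{js}X^s\pmod{X^K}.
\end{equation}

Two polynomials whose degree bounds sum to $d<p$ can be multiplied with $\Ot(d+1)$ spins. Indeed, store $d+1$ coefficients for the product, evaluate all three polynomials at $0,\ldots,d$, and check the $d+1$ products of values modulo $p$. Each evaluation is a linear function.

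Now compute $F_j$ and $D$ by adding the fractions along a balanced binary tree, using $F/D+F'/D'=(FD'+F'D)/(DD')$. There are $\lceil\log K\rceil$ levels, and the degree bounds on each level sum to $\Oh(K)$. One more product, of degree less than $2K<p$, checks (\ref{eq:series}). The total cost is $\Ot(KJ)=\Ot(I)$.
\end{proof}

We will often use the table of all triples (tail, head, cost) of edges of a graph. Undirected edges appear in both directions, and we add one \emph{blank} record $(0,0,0)$. A list of up to $N$ records, each forced to be an edge or a blank, then costs
\begin{equation}\label{eq:edges}
\Ot\big(N+\sqrt{N|E|}\big)
\end{equation}
spins.

\section{Partitioning, Covering and Scheduling Problems}
We first dispose of part (e) of the Theorem.

\subsection{Problems with One Spin per Object}
Consider number partitioning, graph partitioning, maximum cut, cliques, binary integer programming, exact cover (including three-dimensional matching), set packing, vertex cover, satisfiability, set cover, hitting set and knapsack. Each has a standard description with at most $N$ bits and an objective of degree at most two. The constraints are $\Oh(N)$ linear equations or inequalities, together with any number of conditions $x_ux_v=0$ or $(1-x_u)(1-x_v)=0$. These last products are already penalties. By Section \ref{sec:linear}, $\Oh(N\ell)$ spins suffice.

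\subsection{Job Sequencing}
In Karp's version, job $i$ has a length $L_i$, a nonnegative deadline $D_i$, and a cost that is paid if it is late. Number the jobs by increasing deadline, and let $x_i=1$ mark those that are to finish on time. They can all do so exactly when $\sum_{i\le j}L_ix_i\le D_j$ for every $j$. The objective is linear, so this is a problem of the previous type.

In the version of \cite{lucas}, the jobs are distributed among $m$ machines, and the largest load is minimized. Give each job a word naming its machine, and sort the records (machine, length). Along the sorted list, keep a running sum of the lengths that restarts whenever the machine changes. Require all these sums to be at most a word $M$, and set $H_B=M$. This uses $\Ot(N)$ spins.

\section{Tree Problems}
Let $G=(V,E)$ be undirected. We write $u\sim v$ for adjacency and $G[U]$ for the subgraph induced by $U\subseteq V$. The main step in this section is to control the connected components of $G[U]$ using spins on the vertices alone.

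\subsection{Connectivity from a Potential}
Let bits $x_v$ and $r_v$ describe a set $U$ and a set $R$ of \emph{roots}. We want a penalty for the constraint
\begin{equation}\label{eq:rooted}
R\subseteq U,\text{ and every component of }G[U]\text{ contains a root.}
\end{equation}
Regard the edges of $G[U]$ as unit resistors, ground the roots, and inject a current at each other vertex. A steady state exists exactly when every component is grounded. This fact belongs to the classical theory of electrical networks \cite{doyle}, and a thermal version is used to detect enclosed voids in structural design \cite{liu}. What we add is that a rounded potential can be checked with very few spins, even though $U$ is itself variable.

Place four numbers on each vertex: $\phi_v$ with $3n+1$ bits, $d_v$ with $n$ bits, $w_v$ with $6n+2$ bits, and $\sigma_v$ with $4n+1$ bits. Define
\begin{align}
P_G(x,r)={}&\sum_v(1-x_v)(r_v+\phi_v)+\sum_v\Big(d_v-\sum_{u\sim v}x_u\Big)^2+\sum_vP_\times(d_v,\phi_v,w_v)\notag\\
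&+\sum_v\Big(\sum_{u\sim v}\phi_u-w_v+N^4r_v-x_v-\sigma_v\Big)^2.\label{eq:PG}
\end{align}

\begin{lemma}\label{lem:conn}
$P_G$ is a penalty for \emph{(\ref{eq:rooted})}. It has $\Oh(N\log N\log\log N)$ spins, and its coefficients are polynomial in $N$.
\end{lemma}
\begin{proof}
Every term is quadratic and nonnegative, and the bounds follow from Lemma \ref{lem:mult} with $\lambda=3n+1$.

The first three sums can vanish exactly when $R\subseteq U$, $\phi$ is zero outside $U$, $d_v$ counts the neighbors of $v$ in $U$, and $w_v=d_v\phi_v$. In that case
\begin{equation}
\sum_{u\sim v}\phi_u-w_v=\sum_{u\in U,\ u\sim v}(\phi_u-\phi_v)\equiv\Lambda_v,
\end{equation}
and the last sum asks that $\sigma_v=\Lambda_v+N^4r_v-x_v$.

Suppose that $P_G=0$. Then $\Lambda_v\ge1$ for all $v\in U\setminus R$. In any component of $G[U]$, a vertex with the largest $\phi_v$ has $\Lambda_v\le0$, so it is a root. This proves (\ref{eq:rooted}).

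Conversely, assume (\ref{eq:rooted}), and consider the following equations for a real function $h$ on $U$:
\begin{equation}\label{eq:poisson}
h_v=0\quad(v\in R),\qquad\sum_{u\in U,\ u\sim v}(h_v-h_u)=1\quad(v\in U\setminus R).
\end{equation}
In a solution of the homogeneous system, a positive maximum would spread from each vertex to its neighbors until it reached a root, which is impossible. The same holds for a negative minimum. The homogeneous system therefore has only the zero solution, and the square system (\ref{eq:poisson}) is solvable. At a vertex where $h$ is smallest, the sum in (\ref{eq:poisson}) is nonpositive. That vertex is a root, so $h\ge0$.

Next we bound $h$ from above. Take an edge $uv$ of $G[U]$ with $h_v>h_u$, and let $S=\{a\in U:h_a>h_u\}$. This set contains no root. Summing (\ref{eq:poisson}) over $S$, the edges inside $S$ cancel and leave
\begin{equation}
\sum_{a\in S,\ b\in U\setminus S,\ a\sim b}(h_a-h_b)=|S|\le N.
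\end{equation}
All terms are positive, and $h_v-h_u$ is one of them. So $h$ changes by at most $N$ along any edge. Every vertex of $U$ is within $N-1$ edges of a root, and hence $0\le h\le N^2$.

Set $\phi_v=N^3-\lceil Nh_v\rceil$ on $U$, and $\phi_v=0$ elsewhere. These integers lie in $[0,N^3]$, so they fit in $3n+1$ bits, and $|\Lambda_v|\le(N-1)N^3$ for every $v$. For $v\in U\setminus R$, rounding loses at most one unit per neighbor:
\begin{equation}
\Lambda_v\ge\sum_{u\in U,\ u\sim v}(Nh_v-Nh_u-1)=N-d_v\ge1.
\end{equation}
For $v\in R$ we have $\Lambda_v+N^4\ge1$, and for $v\notin U$ we have $\Lambda_v\ge0$. In all three cases $0\le\Lambda_v+N^4r_v-x_v<2N^4$, so this value fits in $\sigma_v$. We have found a state with $P_G=0$.
\end{proof}

If one prefers long multiplication, $w_v$ can be replaced by a weighted sum of $n(3n+1)$ product bits, each enforced by (\ref{eq:and}). The penalty then has $3n^2+9n+4$ spins per vertex, including $x_v$ and $r_v$.

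\subsection{Undirected Feedback Vertex Set}
The problem is to delete as few vertices as possible so that the remaining set $U$ induces a forest. We take
\begin{equation}
H=A\,P_G(x,r)+B\Big(\sum_{uv\in E}x_ux_v-\sum_vx_v+\sum_vr_v\Big)+\sum_v(1-x_v),
\end{equation}
with $B=N+1$ and $A=(N+1)^2$.

Let $G[U]$ have $e$ edges and $\kappa$ components. The bracket equals
\begin{equation}
(e-|U|+\kappa)+(|R|-\kappa).
\end{equation}
The first part is nonnegative, and is zero exactly for forests. When $P_G=0$, the second part is nonnegative by Lemma \ref{lem:conn}, and is zero exactly when each component has one root. Thus $P_G$ and the bracket can vanish together if and only if $G[U]$ is a forest. The energy is then $N-|U|\le N$.

Every other state has higher energy. If $P_G=0$ and the bracket is nonzero, then $H\ge B=N+1$. If $P_G\ge1$, then $H\ge A-BN=N+1$, because the bracket is never below $-N$. The ground states therefore describe precisely the smallest feedback vertex sets, and there are $\Oh(N\log N\log\log N)$ spins.

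\subsection{Steiner Trees with Few Distinct Costs}
Given a nonempty set $T\subseteq V$ of terminals, we seek the cheapest tree in $G$ that contains $T$. It is enough to find its vertex set $U$, since a minimal spanning tree of $G[U]$ can then be computed in polynomial time.

Let the edge costs take the values $c_1<\cdots<c_q$, and put $c_0=0$. Let $G_j$ be the graph on $V$ formed by the edges of cost at most $c_j$, and let $\kappa_j(U)$ count the components of $G_j[U]$. If $G[U]$ is connected, Kruskal's algorithm selects $|U|-\kappa_{j-1}(U)$ edges of cost below $c_j$, and so $\kappa_{j-1}(U)-1$ edges of cost at least $c_j$. A minimal spanning tree of $G[U]$ therefore costs
\begin{equation}\label{eq:mst}
\sum_{j=1}^q(c_j-c_{j-1})\big(\kappa_{j-1}(U)-1\big).
\end{equation}
This identity is well known; see for example \cite{crt}.

We use one set of bits $x_v$, with $x_v=1$ fixed on $T$, and root bits $r^{(j)}_v$ for $j=0,\ldots,q$. The last vector $r^{(q)}$ is fixed to be the indicator of a single terminal. The Hamiltonian is $H=H_A+H_B$, where
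\begin{equation}
H_A=A\sum_{j=0}^qP_{G_j}\big(x,r^{(j)}\big),\qquad
H_B=\sum_{j=1}^q(c_j-c_{j-1})\Big(\sum_vr_v^{(j-1)}-1\Big).
\end{equation}
We always have $-c_q\le H_B\le(N-1)c_q$. With $A=Nc_q+1$, every state with $H_A\ne0$ has energy above $(N-1)c_q$, which bounds the cost of any tree.

By Lemma \ref{lem:conn}, the term $j=q$ of $H_A$ can vanish exactly when $G[U]$ is connected. For $j<q$, the fewest roots with which the $j$th term can vanish is $\kappa_j(U)$. The lowest energy for a given connected $U\supseteq T$ is thus (\ref{eq:mst}), and minimizing over $U$ solves the problem. There are $\Oh(qN\log N\log\log N)$ spins, however large the costs are. This proves part (a) of the Theorem.

The same Hamiltonian approximates the problem with arbitrary costs. Fix a rational $0<\epsilon\le1$, and replace each cost $c$ by $\lfloor(1+\epsilon)^i\rfloor$, where $i$ is the least integer with $(1+\epsilon)^i\ge c$. The new cost lies between $c$ and $(1+\epsilon)c$, and now $q=\Oh(\ell/\epsilon)$. With $\Ot(N/\epsilon)$ spins, every ground state gives a tree within a factor $1+\epsilon$ of the optimum.

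\subsection{Why Linearly Many Spins Are Needed}\label{sec:lower}
The exponential time hypothesis states that, for some $\delta>0$, 3SAT with $k$ variables cannot be solved in time $\Oh(2^{\delta k})$. It implies that neither feedback vertex set nor dominating set can be solved in time $2^{\mathrm{o}(N)}$ \cite{ipz}, \cite[Chapter 14]{cygan}. Trying all states of a formulation with $\mathrm{o}(N)$ spins takes time $2^{\mathrm{o}(N)}$. Under the hypothesis, then, feedback vertex set has no such formulation.

The same follows for Steiner trees with unit costs, by the usual reduction. Given a graph with $N$ vertices, make two copies $v',v''$ of each vertex and one further vertex $\rho$. Join $\rho$ to every $v'$, and join $u'$ to $v''$ when $u=v$ or $u\sim v$. The terminals are $\rho$ and all the $v''$. The terminals together with $\{u':u\in S\}$ induce a connected graph exactly when $S$ is a dominating set, and a spanning tree then has $N+|S|$ edges. The new graph has only $2N+1$ vertices, so the lower bound carries over.

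\subsection{Steiner Trees with Arbitrary Costs}\label{sec:steiner}
When $q$ is large, we list the edges of the tree instead. Fix a terminal $\rho$, keep the bits $x_v$, and give each vertex a word $h_v$, its height. Each $v\ne\rho$ receives one record from the edge table, as in (\ref{eq:edges}).

If $x_v=0$, we require this record to be blank. If $x_v=1$, it must have tail $v$, and its head $u$ must satisfy $x_u=1$ and $h_u<h_v$. The values $x_u$ and $h_u$ are fetched. Let $H_B$ be the sum of the costs in the records.

Following the selected edges from any vertex of $U$ lowers the height at each step, and so leads to $\rho$. These $|U|-1$ edges therefore form a tree on $U$. Conversely, any tree containing $T$ arises in this way if we direct it towards $\rho$ and let $h_v$ be the depth. The number of spins is $\Ot(N+\sqrt{N|E|})$.

\subsection{Minimal Spanning Tree with a Degree Constraint}
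Now the tree must contain all vertices and have degrees at most $\Delta$. Use Section \ref{sec:steiner} with $T=V$, and sort the $2(N-1)$ endpoints of the selected edges. No vertex occurs more than $\Delta$ times if and only if any two entries $\Delta$ places apart are different. This check adds $\Ot(N)$ spins, so the total is again $\Ot(N+\sqrt{N|E|})$.

\section{Hamiltonian Cycles and Matchings}
The remaining problems of part (c) also select at most $N$ edges, and follow directly from (\ref{eq:edges}).

\subsection{Hamiltonian Cycles and the Traveling Salesman}
We seek a cycle that visits each vertex of a directed or undirected graph once, where $N\ge3$. Let $v_1,\ldots,v_N$ be a rearrangement of the vertices, and put $v_{N+1}=v_1$. Take $N$ records from the edge table, and require the $i$th to have tail $v_i$ and head $v_{i+1}$. The constraints can be met exactly when this ordering is a Hamiltonian cycle. For a path, omit the last record. For the traveling salesman, let $H_B$ be the sum of the costs. In each case there are $\Ot(N+\sqrt{N|E|})$ spins.

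\subsection{Minimal Maximal Matching}
We seek the smallest matching to which no edge can be added. Give each vertex $v$ a bit $x_v$ and a record from the edge table, whose head we call $\mu(v)$. If $x_v=0$, the record must be blank. If $x_v=1$, it must have tail $v$, and we require $\mu(\mu(v))=v$ by fetching. The records then describe a matching that covers exactly the vertices with $x_v=1$.

The penalty $\sum_{uv\in E}(1-x_u)(1-x_v)$ vanishes exactly when this matching is maximal. Finally, impose $\sum_vx_v=2k$ for a word $k$, and set $H_B=k$. There are $\Ot(N+\sqrt{N|E|})$ spins, which completes part (c).

\section{Ordering and Coloring Problems}
In these problems every edge matters to the solution, so we cannot afford to read the relevant edges one at a time. We handle most of them with matrix products, and read only those whose ends are close in an ordering.

\subsection{Counting Neighbors in an Initial Segment}
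Let $a_{uv}$ be the adjacency matrix of a directed or undirected graph. For an ordering $v_1,\ldots,v_N$ of the vertices, put
\begin{equation}
S_i(t)=\sum_{j=1}^t a_{v_iv_j}.
\end{equation}

\begin{lemma}\label{lem:prefix}
Suppose that the ordering, and numbers $t_1,\ldots,t_N\in\{0,\ldots,N\}$, are stored in spins. Then all the numbers $S_i(t_i)$ can be computed with $\Ot(N^{5/3})$ spins in total.
\end{lemma}
\begin{proof}
Let $b=\lceil N^{1/3}\rceil$. Sorting the records $(v_i,i)$ gives the position of every vertex. For each $g=0,\ldots,\lfloor N/b\rfloor$, compute bits $z_{v,g}$ that indicate whether $v$ has position at most $gb$, and store the linear functions
\begin{equation}
y_{u,g}=\sum_va_{uv}z_{v,g}.
\end{equation}
This costs $\Ot(N^2/b)$ spins. Now compute $g_i$ and $0\le k_i<b$ with $t_i=g_ib+k_i$. Then
\begin{equation}
S_i(t_i)=y_{v_i,g_i}+\sum_{s=1}^{k_i}a_{v_i\,v_{g_ib+s}}.
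\end{equation}

The first terms can all be fetched with $\Ot(N^2/b)$ spins. For each $i$ and each $1\le s\le b$, fetch the vertex $u$ at position $\min(g_ib+s,N)$, read $a_{v_iu}$ from the adjacency matrix, and replace the result by zero if $s>k_i$. By Lemma \ref{lem:table}, with $m=N^2$ and $K=Nb$, this costs $\Ot(N^{3/2}b^{1/2})$ spins. The final sums are linear. Both $N^2/b$ and $N^{3/2}b^{1/2}$ are $\Oh(N^{5/3})$.
\end{proof}

In the three applications below the ordering is free, and Lemma \ref{lem:lists} forces it to be a rearrangement of $V$.

\subsection{Feedback Edge Set}
We must make a directed graph acyclic by deleting as few edges as possible. A directed graph is acyclic exactly when it has an ordering in which all edges point forward. The optimum is therefore the least number of backward edges in any ordering, and we take
\begin{equation}
H_B=\sum_iS_i(i).
\end{equation}
The backward edges of a ground state ordering form a smallest feedback edge set. There are $\Ot(N^{5/3})$ spins.

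\subsection{Directed Feedback Vertex Set}
Here we delete vertices instead. Introduce a word $k\le N$, require $S_i(i)=0$ whenever $i\le k$, and set $H_B=N-k$. The constraint says that every edge among $v_1,\ldots,v_k$ points forward, so these vertices induce an acyclic graph. Conversely, any acyclic set can be listed first, in a forward order. There are again $\Ot(N^{5/3})$ spins.

\subsection{Graph Coloring and Clique Cover}
We ask whether an undirected graph can be colored with $k$ colors so that adjacent vertices differ. List the vertices by color, with words $1\le\gamma_1\le\cdots\le\gamma_N\le k$ giving the colors of $v_1,\ldots,v_N$. Set $t_1=0$. For $i>1$, set $t_i=t_{i-1}$ if $\gamma_i=\gamma_{i-1}$, and $t_i=i-1$ otherwise.

The color class of $v_i$ begins at position $t_i+1$. So $S_i(i)-S_i(t_i)$ counts the earlier neighbors of $v_i$ with the same color, and the coloring is proper exactly when all these differences vanish. Two uses of Lemma \ref{lem:prefix} impose this with $\Ot(N^{5/3})$ spins.

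A partition of a graph into at most $k$ cliques is a $k$-coloring of its complement. This completes part (d).

\section{Graph Isomorphisms}
Let $\mathsf A$ and $\mathsf B$ be the adjacency matrices of two undirected graphs on $V=\{1,\ldots,N\}$. For a permutation $\pi$, define
\begin{equation}
\mathsf B^\pi_{uv}=\mathsf B_{\pi(u)\pi(v)},\qquad \mathsf D^\pi=\mathsf A-\mathsf B^\pi.
\end{equation}
The problem is to find $\pi$ with $\mathsf D^\pi=0$. Say that $\pi$ \emph{passes the test} $\xi\in\mathbb Z^N$ if $\mathsf D^\pi\xi=0$.

Checking a matrix identity on random vectors is Freivalds' method \cite{freivalds}. The difficulty here is that the tests are built into $H$, and the ground state may then use any of the $N!$ permutations. A direct union bound calls for about $N$ vectors with $\log N$-bit entries, which would save nothing. We show that $\Oh(\sqrt N)$ tests are enough. The first step distinguishes vertices by their adjacency to a small fixed set, a classical device in isomorphism testing \cite{babai}.

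Put $s=\lceil\sqrt N\rceil$. A set $W\subseteq V$ divides $V$ into \emph{classes}, where $v$ and $v'$ share a class if $\mathsf A_{vw}=\mathsf A_{v'w}$ for all $w\in W$. For a vertex $u$ and a class $C$, let $a_{uC}=\sum_{v\in C}\mathsf A_{uv}$. The number of 0--1 vectors with exactly $a_{uC}$ ones in each class $C$ is
\begin{equation}
M_W(u)=\prod_C\binom{|C|}{a_{uC}}.
\end{equation}

\begin{lemma}\label{lem:W}
In polynomial time one can find $W$ with $|W|\le s$ and $M_W(u)\le N^s$ for all $u$.
\end{lemma}
\begin{proof}
Start with $W$ empty. While some $u$ has $M_W(u)>N^s$, add it to $W$. This splits each class $C$ into parts of sizes $a_{uC}$ and $|C|-a_{uC}$, and so divides $\prod_C|C|!$ by exactly $M_W(u)$. The product starts at $N!\le N^N$ and never falls below 1. There are therefore at most $N/s\le s$ steps.
\end{proof}

Fix this $W$. We use three groups of tests, in which all random choices are independent and uniform in $\{0,\ldots,2^n-1\}$:
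\begin{enumerate}
\item[(1)] the unit vectors $e_w$, for $w\in W$;
\item[(2)] $2s+2$ vectors that are constant on classes, with one random value for each class;
\item[(3)] $2s+1$ vectors with one random value for each vertex.
\end{enumerate}

\begin{lemma}\label{lem:tests}
With probability at least $1-2N^{-s}$, every permutation that passes all these tests is an isomorphism.
\end{lemma}
\begin{proof}
A fixed nonzero vector is orthogonal to a vector of independent random values with probability at most $2^{-n}\le1/N$. To see this, condition on all the random values except one that has a nonzero coefficient.

Suppose that $\pi$ passes group (1). Then $\mathsf B_{\pi(v)\pi(w)}=\mathsf A_{vw}$ for all $v\in V$ and $w\in W$. Since $\pi$ is a bijection, the image of a class $C$ with representative $v_C$ is
\begin{equation}
\pi(C)=\{i:\ \mathsf B_{i\,\pi(w)}=\mathsf A_{v_Cw}\text{ for all }w\in W\}.
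\end{equation}
This set depends only on the restriction $\pi|_W$. Consequently the vector $\delta(\pi,u)$ with entries
\begin{equation}
\delta(\pi,u)_C=\sum_{v\in C}\mathsf D^\pi_{uv}=a_{uC}-\sum_{i\in\pi(C)}\mathsf B_{\pi(u)\,i}
\end{equation}
is determined by $u$, $\pi(u)$ and $\pi|_W$. As $u$ and $\pi$ vary, it ranges over a set of at most $N^{s+2}$ vectors, and this set does not depend on the random choices.

If $\xi$ has the value $\xi_C$ on each class $C$, then $(\mathsf D^\pi\xi)_u=\sum_C\delta(\pi,u)_C\,\xi_C$. The probability that some nonzero vector in our set makes this sum vanish for every test in group (2) is at most $N^{s+2}N^{-(2s+2)}=N^{-s}$. Outside this event, every $\pi$ that passes groups (1) and (2) has $\delta(\pi,u)=0$ for all $u$.

For such a $\pi$, row $u$ of $\mathsf B^\pi$ is a 0--1 vector with $a_{uC}$ ones in each class $C$. By Lemma \ref{lem:W}, there are at most $N^s$ such vectors for each $u$. So all rows of $\mathsf D^\pi$ lie in a set of at most $N^{s+1}$ vectors, which depends only on $\mathsf A$ and $W$. The probability that some nonzero vector in this set is orthogonal to all of group (3) is at most $N^{s+1}N^{-(2s+1)}=N^{-s}$.

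Outside both events, passing all the tests forces $\mathsf D^\pi=0$.
\end{proof}

It remains to write the Hamiltonian. Call the tests $\xi^1,\ldots,\xi^t$, where $t\le5s+3$. Each vertex $u$ has the constant record
\begin{equation}
\big(u;\ \xi^1_u,\ldots,\xi^t_u;\ (\mathsf A\xi^1)_u,\ldots,(\mathsf A\xi^t)_u\big)
\end{equation}
of $\Oh(t\log N)$ bits. Introduce $N$ records of spins $(u_i;\ \eta^1_i,\ldots,\eta^t_i;\ \zeta^1_i,\ldots,\zeta^t_i)$. Let $P_{\mathrm{perm}}$ be the penalty of Lemma \ref{lem:lists}(i) that makes them a rearrangement of the constant records, and take
\begin{equation}
H=P_{\mathrm{perm}}+\sum_{j=1}^t\sum_{i=1}^N\Big(\zeta^j_i-\sum_{k=1}^N\mathsf B_{ik}\,\eta^j_k\Big)^2.
\end{equation}

When $P_{\mathrm{perm}}=0$, the rule $\pi(u_i)=i$ defines a permutation, and every permutation can occur. The bracket at $i=\pi(u)$ then equals $(\mathsf D^\pi\xi^j)_u$. The states with $H=0$ thus encode exactly the permutations that pass all the tests. These always include the isomorphisms, and by Lemma \ref{lem:tests} they include nothing else with probability at least $1-2N^{-\sqrt N}$. The number of spins is $\Oh(tN\log^2N)=\Oh(N^{3/2}\log^2N)$. This proves part (b), and completes the proof of the Theorem.

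\section{Conclusions}
Up to powers of $\ell$, the cubic bound of \cite{lucas} can be replaced by $N^{5/3}$, with randomness used only for graph isomorphism. For undirected feedback vertex sets, and for Steiner trees with a bounded number of distinct costs, the exponent falls to 1, which is best possible under the exponential time hypothesis. Lemma \ref{lem:conn} also applies beyond this list. For example, adding the constraints $\sum_vr_v=1$ and $x_v+d_v\ge1$, with objective $\sum_vx_v$, formulates the connected dominating set problem with $\Oh(N\log N\log\log N)$ spins.

We do not know whether the problems in parts (b)--(d) have exact formulations with $\Ot(N)$ spins. Steiner tree with arbitrary costs is a natural next case, since its approximate version has one. We have also not studied the spectral gaps of these Hamiltonians, so our results say nothing about the time that an adiabatic device would need to find their ground states.

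\end{document}
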